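# High Dimensional Quadrature Fourier Features: A Quadratic Law for All Stationary Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that Quadrature Fourier Features (QFF) suffer from no curse of dimensionality beyond the one shared by all feature maps. Suppose that some $r$ features approximate a stationary kernel on the $d$-dimensional cube with uniform error $\epsilon$. Then a quadrature rule with positive weights and $\tilde{\mathcal O}(dr^2)$ nodes has error $\tilde{\mathcal O}(d^2r)\,\epsilon$, and one with $\tilde{\mathcal O}(d^3r^3)$ nodes has error $\epsilon$. If the $r$ features come from a projection, as in Mercer and Nyström approximations, then $\tilde{\mathcal O}(d^3r^2)$ nodes suffice for error $\epsilon$. The exponent $2$ is optimal, even for signed weights and a much larger permitted error. No additivity, isotropy or product structure is assumed. The proof shows that a stationary kernel which is close to rank $r$ is approximately determined by $\tilde{\mathcal O}(dr^2)$ of its values. As a consequence, the number of Fourier features needed for accuracy $1/T$ is polynomially related to the maximum information gain $\gamma_T$ in every dimension.

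## 1 Introduction

Bayesian optimization (BO) with Gaussian processes becomes much cheaper when the kernel is replaced by an inner product of finitely many features. Since the queries are not known in advance, the replacement should be accurate on the whole domain. Fourier features are attractive for this purpose because they keep the model stationary and give sample paths in closed form.

The two standard constructions have opposite weaknesses. Random Fourier Features (RFF) [17, 20] apply to every stationary kernel, but use about $d/\epsilon^2$ frequencies for error $\epsilon$. The QFF of Mutný and Krause [16] converge exponentially for the squared exponential kernel, but use a Cartesian grid of size exponential in $d$. For this reason [16] works with additive models whose groups are small.

We ask whether this exponential cost is inherent to accurate Fourier features. Some kernels have no small feature map of any kind, so the natural benchmark is the *best feature map for the same kernel*. We prove that Fourier features are always within a polynomial of this benchmark, and that the right power of the rank is two.

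The difficulty is the precision. Write each plane wave as a combination of $r$ basis functions plus a residual of norm $\sqrt\epsilon$. Carathéodory's theorem gives a rule with about $r^2$ nodes that integrates all products of basis functions. However, the residuals need not stay small under this rule. Even if they do, the cross terms between basis functions and residuals are only bounded by $\sqrt\epsilon$. We remove both obstacles with an identity that exchanges two points of the cube one binary digit at a time.

**Previous Works** Deterministic Fourier features have been analyzed for sub-Gaussian spectral densities [7], product kernels [14, 16] and the isotropic Gaussian kernel [4]; see also [5]. These analyses rely on the form of the kernel and do not compare with its best feature map. Leverage score sampling [1, 2] adapts to the effective dimension of the kernel, but remains a Monte Carlo method and is not aimed at high uniform precision.

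The closest result is due to Kapralov et al. [11], who treat one discrete dimension. They show that a positive semidefinite Toeplitz matrix has a Toeplitz approximation which nearly matches the best rank $r$ error in Frobenius norm, with polylogarithmic overhead in the rank. Their weights need not be positive. Their proof expands clusters of frequencies in Taylor series of degree about $\log(1/\epsilon)$, which in $d$ variables would have superpolynomially many terms. To our knowledge, no comparison with polynomial dependence on $d$ was known.

Several of our tools are borrowed. Squaring an approximation error is the principle behind Gaussian quadrature, and Theorem 3 can be read as a robust analogue of flat extension theorems for moment matrices [6, 13]. We select points by maximal volume [9], and we reduce measures while controlling a residual as in [10]. We sparsify by repeated partial coloring as in [18], and count sign patterns as in [8].

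**Contributions**

- For every stationary kernel, we bound the size of QFF by a polynomial in the dimension and the size of the best feature map, up to logarithmic factors (Theorem 1).
- We prove that the quadratic dependence on that size cannot be improved (Theorem 2).
- We identify a small set of lags such that *every* positive rule reproducing the kernel there, and one further integral, is uniformly accurate (Theorem 3).
- We bound the necessary number of nodes from both sides by the maximum information gain (Theorem 5).

## 2 Stationary Kernels and Low Rank Approximation

Let $D=[-\frac12,\frac12]^d$. Let $k(x,y)=k(x-y)$ be a continuous real positive semidefinite kernel on $\mathbb R^d$ with $k(0)=1$. By Bochner's theorem,
$$k(t)=\int\cos(\omega^\top t)\,d\mu(\omega)$$
for a symmetric probability measure $\mu$. Throughout, $C$ denotes absolute constants.

**Definition 1** (Low rank approximation). *A function $L$ on $D\times D$ has rank at most $r$ if $L(x,y)=\sum_{j=1}^r f_j(x)g_j(y)$ for arbitrary real functions $f_j,g_j$. Its error on $D'\subseteq D$ is $\sup_{x,y\in D'}|k(x,y)-L(x,y)|$. It is* dominated *if $k-L$ is a positive semidefinite kernel.*

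Every orthogonal projection in the RKHS yields a dominated approximation. Truncated Mercer expansions, Nyström features and inducing point approximations are of this type.

**Definition 2** (QFF). *QFF with $m$ nodes are given by frequencies $\omega_j\in\mathbb R^d$ and weights $v_j\ge0$ that sum to one. They define the kernel*
$$\tilde k(x-y)=\sum_{j=1}^m v_j\cos\big(\omega_j^\top(x-y)\big).$$

This is the inner product of the $2m$ features $\sqrt{v_j}\cos(\omega_j^\top x)$ and $\sqrt{v_j}\sin(\omega_j^\top x)$. Unlike in [16], the nodes need not form a grid.

**Resolution** Given a target $\epsilon>0$, let $\ell\ge1$ be the least integer for which
$$b(\omega)=\min\{2,\,2^{-\ell}\|\omega\|_1\}\quad\text{satisfies}\quad\int b\,d\mu\le\epsilon/4,\qquad\text{and set } N=d\ell. \tag{1}$$
Such an $\ell$ exists by dominated convergence. If $M_\alpha=\int\|\omega\|_1^\alpha\, d\mu$ is finite for some $\alpha\in(0,1]$, then $\ell\le 1+\alpha^{-1}\log_2(1+8M_\alpha/\epsilon)$. This covers squared exponential and Matérn kernels, including the Laplace kernel. The notation $\tilde{\mathcal O}$ hides only powers of $\ell$.

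## 3 Quadrature Fourier Features in High Dimension

### 3.1 Upper Bound

**Theorem 1** (QFF against the best features). *Suppose that some $L$ of rank at most $r$ has error at most $\epsilon$ on $D$. Then there exist QFF with each of the following guarantees.*

*(a) At most $25Nr^2$ nodes, and error at most $300N^2r\epsilon$ on $D$.*

*(b) At most $CN^3r^2$ nodes, error at most $\epsilon$ on $\frac12D$, and error at most $\sqrt r\,\epsilon$ on $D$. If $L$ is dominated, the error is at most $\epsilon$ on all of $D$.*

*(c) At most $CN^3r^3$ nodes, and error at most $\epsilon$ on $D$.*

The kernel and the accuracy affect these sizes only through $r$ and $\ell$. Any property that makes a kernel compressible can therefore be exploited by Fourier features, whether or not it involves groups of variables.

### 3.2 Lower Bound

**Theorem 2** (The exponent is two). *For every integer $p\ge1$ there is $c_p>0$ such that the following holds. Let $d\ge2p+2$, $r=2d^p$ and $F\ge1$. There are a stationary kernel $k$ and an $\epsilon>0$ with $\ell=\mathcal O_p(\log(Fd))$ such that*

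1. *a dominated approximation of rank at most $r$ has error at most $\epsilon$ on $D$;*
2. *every sum $\sum_{j=1}^m v_j\cos(\omega_j^\top(x-y))$ with real weights and error at most $F\epsilon$ on $\frac12D$ has $m\ge c_pr^2$.*

Take $F=2^d$, so that $N=\mathcal O_p(d^2)$. Fixing a large $p$ and letting $d\to\infty$ rules out every bound of the form $r^{2-\delta}\operatorname{poly}(N)$ with $\delta>0$. This remains true if the error may grow by a factor $\operatorname{poly}(r,N)$. The power of $r$ in the node counts of Theorem 1(a) and (b) is thus optimal.

## 4 Construction of the Quadrature Rule

The construction uses the low rank hypothesis only in the following form.

**Assumption 1** (Small eigenvalues). *For an integer $r\ge1$ and some $\eta>0$, the $r$ smallest eigenvalues of the kernel matrix of any $2r$ points in $D$ sum to at most $2r\eta$. Points may be repeated.*

**Lemma 1.** *If some $L$ of rank at most $r$ has error at most $\epsilon'$ on $D$, then Assumption 1 holds with $\eta=\sqrt r\,\epsilon'$. If $L$ is dominated, it holds with $\eta=\epsilon'$.*

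**The binary grid** Let $h_1,\dots,h_N$ list the vectors $2^{-l}e_i$ for $i\in[d]$ and $l\in[\ell]$. Define
$$\mathcal G=\Big\{\tfrac12\sum_{a=1}^N s_ah_a:\ s\in\{\pm1\}^N\Big\}.$$
We call $s_a$ the $a$th *digit* of the point. The grid consists of the centers of the dyadic cells of side $2^{-\ell}$ in $D$. In particular, it contains $o=2^{-\ell-1}(1,\dots,1)$.

---

**Algorithm 1** QFF by matching the kernel on few lags

**Require:** kernel $k$ with spectral measure $\mu$, and parameters $r,\eta,\ell$

1. Choose $2r$ points of $\mathcal G$, with repetitions allowed, that maximize $\det(\mathbf K+\eta\mathbf I)$, where $\mathbf K$ is their kernel matrix.
2. Remove a point with the largest diagonal entry of $(\mathbf K+\eta\mathbf I)^{-1}$. Call the others $x_1,\dots,x_{2r-1}$ and put $x_{2r}=o$. These $2r$ points are the *anchors*.
3. Form $\Lambda=\{x_i\pm x_j+h:\ i,j\in[2r],\ h\in\{0,\pm h_1,\dots,\pm h_N\}\}$.
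4. Return a nonnegative measure $\nu$ with at most $|\Lambda|+1$ atoms such that
$$\int\cos(\omega^\top t)\,d\nu=k(t)\quad\text{for all }t\in\Lambda,\qquad\int b\,d\nu=\int b\,d\mu. \tag{2}$$

---

We call a nonnegative measure *exact* if it satisfies (2). Exact measures have mass one because $0\in\Lambda$. Since $\mu$ is exact, Step 4 is feasible by Theorem 6 in the supplementary material. Moreover,
$$|\Lambda|\le8r^2(2N+1)\le24Nr^2.$$

**Theorem 3** (Rigidity). *Under Assumption 1, for every exact measure $\nu$, the kernel $\int\cos(\omega^\top(x-y))\,d\nu$ has error at most $294N^2\sqrt r\,\eta+\epsilon/2$ on $D$.*

A careful choice among the exact measures gains a Monte Carlo factor on top of this.

**Theorem 4** (Thinning). *Under Assumption 1, let $m\ge10^7N^3r^2$ and $\mathcal E=3000N^{3/2}\sqrt{r/m}\;\eta$. There exist QFF with at most $m$ nodes whose error is at most $\mathcal E+\epsilon/2$ on $\frac12D$ and at most $8\sqrt r\,\mathcal E+\epsilon/2$ on $D$.*

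**Computation** Our theorems concern the number of features, and we do not claim a polynomial running time. Step 1 searches over a grid of exponential size, and the proof of Theorem 4 also uses the whole grid. When $\mu$ has finite support, as for a large RFF sample, Step 4 is a linear feasibility problem.

## 5 Information Gain Bounds

Regret bounds in BO are usually expressed through the maximum information gain [19]. For unit noise variance it is $\gamma_T=\max\frac12\log\det(\mathbf I+\mathbf K)$, where the maximum is over kernel matrices of $T$ points in $D$.

**Theorem 5** (QFF and information gain). *Let $m_T$ be the least number of nodes of QFF with error at most $1/T$ on $D$. Let $N$ be given by (1) with $\epsilon=1/T$. Then*
$$\frac{\gamma_T}{2\log(1+T)+5}\le m_T\le CN^3\gamma_T^4.$$

Consider a family of kernels with $\ell\le\operatorname{poly}(d,\log(1/\epsilon))$. By Theorem 5, it admits QFF of size $\operatorname{poly}(d,\log(1/\epsilon))$ *if and only if* $\gamma_T\le\operatorname{poly}(d,\log T)$. The additive squared exponential kernels of [16], with bounded group size and lengthscales bounded below, are one such family.

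## 6 Conclusion

We proved that positive Fourier quadrature competes with every low rank approximation of a stationary kernel on the cube. The cost is polynomial in the dimension and quadratic in the rank, and the square is unavoidable. One case is not settled. To match a non-dominated approximation on the full cube with no loss in the error, we only know that the exponent lies between $2$ and $3$. The optimal power of $N$ and an efficient search for the anchors also remain open.

# Supplementary Material

## A Necessary Third-party Results

**Theorem 6** (Richter–Tchakaloff, see [3]). *Let $f_1,\dots,f_n$ be real $\mu$-integrable functions. Some nonnegative measure with at most $n$ atoms gives each $f_j$ the same integral as $\mu$ does.*

**Theorem 7** (Kiefer–Wolfowitz [12]). *For every finite nonempty $Y\subset\mathbb R^n$ there is a probability distribution $\pi$ on $Y$ such that $|\theta^\top y|^2\le n\,\mathbb E_{y'\sim\pi}|\theta^\top y'|^2$ for all $y\in Y$ and $\theta\in\mathbb R^n$.*

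Adding the inequalities for the real and imaginary parts extends this to $\theta\in\mathbb C^n$.

**Theorem 8** (Partial coloring [15]). *Let $a_j\in\mathbb R^n$ and $\lambda_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-\lambda_j^2/16}\le n/16$. There is $\xi\in[-1,1]^n$, with at least $n/2$ coordinates in $\{\pm1\}$, such that $|a_j^\top\xi|\le\lambda_j\|a_j\|_2$ for all $j$.*

The statement in [15] makes these coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

**Theorem 9** (Warren [21]). *Any $n$ real polynomials of degree at most $\kappa$ in $s\le n$ variables realize at most $(4e\kappa n/s)^s$ sign vectors in $\{\pm1\}^n$.*

## B Proofs of the Results

Write $\phi_t(\omega)=e^{i\omega^\top t}$, so that $\phi_s\phi_t=\phi_{s+t}$. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Since $\mu$ is symmetric, $\langle\phi_x,\phi_y\rangle_\mu=k(x-y)$.

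### B.1 Anchors

*Proof of Lemma 1.* Let $\mathbf K$ and $\mathbf L$ be the matrices of $k$ and $L$ on $2r$ points. Let $\Pi$ be the orthogonal projection onto an $r$-dimensional subspace of $\ker\mathbf L$. The sum of the $r$ smallest eigenvalues of $\mathbf K$ is at most
$$\operatorname{tr}(\mathbf K\Pi)=\operatorname{tr}((\mathbf K-\mathbf L)\Pi)\le\|\mathbf K-\mathbf L\|_F\|\Pi\|_F\le2r\epsilon'\sqrt r.$$
If $\mathbf K-\mathbf L\succeq0$, the same trace is at most $\operatorname{tr}(\mathbf K-\mathbf L)\le2r\epsilon'$. ∎

**Lemma 2** (Anchors). *Under Assumption 1, the points $x_1,\dots,x_{2r-1}$ of Algorithm 1 satisfy, for every $x\in\mathcal G$,*
$$\min_{c\in\mathbb R^{2r-1}}\Big\{\Big\|\phi_x-\sum_jc_j\phi_{x_j}\Big\|_\mu^2+\eta\|c\|_2^2\Big\}\le5\eta. \tag{3}$$
*The same holds if $\mathcal G$ is replaced by any finite nonempty subset of $D$.*

*Proof.* Let $\mathbf K$ be the matrix chosen in Step 1. The $r$ smallest eigenvalues of $\mathbf K+\eta\mathbf I$ sum to at most $3r\eta$. By Cauchy–Schwarz, $\operatorname{tr}(\mathbf K+\eta\mathbf I)^{-1}\ge r/(3\eta)$. The diagonal entry belonging to the removed point $x^\circ$ is therefore at least $1/(6\eta)$.

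Let $s(x)$ be the regularized determinant of $(x_1,\dots,x_{2r-1},x)$ divided by that of $(x_1,\dots,x_{2r-1})$. By the Schur complement formula, $s(x)$ equals $\eta$ plus the left side of (3). By Cramer's rule, $1/s(x^\circ)$ is the diagonal entry above. Maximality of the determinant gives $s(x)\le s(x^\circ)\le6\eta$. ∎

For $x\in\mathcal G$, let $c(x)\in\mathbb R^{2r}$ be the minimizer in (3), padded with a zero. If $x$ is an anchor, take instead a standard basis vector corresponding to it. Define
$$A_x=\sum_{j=1}^{2r}c_j(x)\phi_{x_j},\qquad\psi_x=\phi_x-A_x.$$
Then
$$\|\psi_x\|_\mu^2\le5\eta,\qquad\|c(x)\|_1\le\sqrt{10r},\qquad\psi_{x_j}=0. \tag{4}$$

### B.2 Exchanging digits

For $z,z'\in\mathcal G$ that differ in at most one digit, define the *defect*
$$\Delta(z,z')=\phi_{z'-z}A_z-A_{z'}=\psi_{z'}-\phi_{z'-z}\psi_z. \tag{5}$$
The first expression places the defect in a space of low dimension. The second shows that it is small:
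$$\|\Delta(z,z')\|_\mu^2\le20\eta. \tag{6}$$

Let $V$ be the real span of $\{\phi_t:t\in\Lambda\}$. Expanding the first expression in (5) shows that
$$A_xA_y,\qquad A_x\Delta(z,z'),\qquad|\Delta(z,z')|^2\qquad\text{all belong to }V. \tag{7}$$
Every exact $\nu$ satisfies $\int\operatorname{Re}v\,d\nu=\int\operatorname{Re}v\,d\mu$ for all $v\in V$.

Fix $x\in\mathcal G$ and an anchor $x_j$. For $0\le a\le N$, define two points of $\mathcal G$:

- $u_a$ takes its first $a$ digits from $x_j$ and the others from $x$;
- $z_a$ takes its first $a$ digits from $x$ and the others from $x_j$.

The pair $(u_a,z_a)$ moves from $(x,x_j)$ to $(x_j,x)$, while $u_a+z_a$ stays constant. Put
$$H_{x,j}=\sum_{a=1}^N\psi_{u_a}\Delta(z_{a-1},z_a),$$
and for $x,y\in\mathcal G$ put
$$R_{x,y}=\psi_x\psi_y+\sum_{j=1}^{2r}\big(c_j(x)H_{y,j}+c_j(y)H_{x,j}\big). \tag{8}$$
Every term here is a product of *two* small functions.

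**Lemma 3** (Exchange identity). *For all $x,y\in\mathcal G$ and $j\in[2r]$,*
$$\phi_{x+x_j}-H_{x,j}\in V\qquad\text{and}\qquad\phi_{x+y}-R_{x,y}\in V.$$

*Proof.* Since $u_{a-1}-u_a=z_a-z_{a-1}$,
$$\phi_{u_{a-1}}A_{z_{a-1}}-\phi_{u_a}A_{z_a}=\phi_{u_a}\Delta(z_{a-1},z_a).$$
Sum over $a$, and use $A_{x_j}=\phi_{x_j}$ and $\phi_{u_a}=A_{u_a}+\psi_{u_a}$. This gives
$$\phi_{x+x_j}-A_{x_j}A_x=\sum_{a=1}^NA_{u_a}\Delta(z_{a-1},z_a)+H_{x,j}.$$
The first claim follows from (7).

Expanding $\psi_x\psi_y=(\phi_x-A_x)(\phi_y-A_y)$ gives
$$\phi_{x+y}=\psi_x\psi_y+\sum_jc_j(x)\phi_{y+x_j}+\sum_jc_j(y)\phi_{x+x_j}-A_xA_y.$$
The second claim now follows from the first and (7). ∎

Along the same path, the second expression in (5) and $\psi_{x_j}=0$ yield the pointwise bound
$$|\psi_x|\le\sum_{a=1}^N|\Delta(z_{a-1},z_a)|. \tag{9}$$

**Lemma 4** (From the grid to the cube). *Let $\nu$ be exact. The error of its kernel on $D$ is at most*
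$$\frac\epsilon2+\max_{x,y\in\mathcal G}\Big|\int\operatorname{Re}R_{x,y}\,d(\mu-\nu)\Big|.$$
*Its error on $\frac12D$ is at most*
$$\frac\epsilon2+\max_{x\in\mathcal G}\Big|\int\operatorname{Re}H_{x,2r}\,d(\mu-\nu)\Big|.$$

*Proof.* By Lemma 3, the two maxima are the largest errors at lags in $\mathcal G+\mathcal G$ and in $\mathcal G+o$, respectively. In the maximum norm, every lag in $D-D$ is within $2^{-\ell}$ of $\mathcal G+\mathcal G$. Every lag in $\frac12D-\frac12D=D$ is within $2^{-\ell}$ of $\mathcal G+o$.

Moving a lag $t$ by this much changes $\cos(\omega^\top t)$ by at most $b(\omega)$. By (1) and (2), each of the two kernels changes by at most $\epsilon/4$. ∎

### B.3 Rigidity

*Proof of Theorem 3.* Let $\nu$ be exact. By (6) and (7), every defect satisfies $\|\Delta\|_\nu^2=\|\Delta\|_\mu^2\le20\eta$. Then (9) gives $\|\psi_x\|_\nu\le N\sqrt{20\eta}$ for all $x\in\mathcal G$.

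By Cauchy–Schwarz, both $\psi_x\psi_y$ and $H_{x,j}$ have $L^1(\nu)$ norm at most $20N^2\eta$. Hence, by (4) and (8),
$$\int|R_{x,y}|\,d\nu\le(1+2\sqrt{10r})\,20N^2\eta\le147N^2\sqrt r\,\eta.$$
This also applies to the exact measure $\mu$. Lemma 4 completes the proof. ∎

### B.4 Thinning

**Lemma 5** (Envelope). *There is a nonnegative $q\in V$ with $\int q\,d\mu\le80N^2r\eta$ and the following property. If a measure $\nu$ satisfies $\|\psi_x\|_\nu^2\le6\eta$ for all $x\in\mathcal G$, then*
$$\Big\|\frac{|\psi_x|^2}{\sqrt q}\Big\|_\nu\le\sqrt{6\eta},\qquad\Big\|\frac{H_{x,j}}{\sqrt q}\Big\|_\nu\le\sqrt{6\eta},\qquad\Big\|\frac{R_{x,y}}{\sqrt q}\Big\|_\nu\le8\sqrt r\sqrt{6\eta}.$$
*The numerators vanish wherever $q$ does, and we read $0/0$ as $0$.*

*Proof.* Fix $a\in[N]$, and let $z$ range over grid points whose $a$th digit is $-1$. For each $\omega$, the value $\Delta(z,z+h_a)(\omega)$ is a linear function of $(c(z),c(z+h_a))\in\mathbb R^{4r}$, with coefficients that do not depend on $z$. Theorem 7 gives a distribution $\pi_a$, independent of $\omega$, such that
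$$|\Delta(z,z+h_a)|^2\le q_a:=4r\,\mathbb E_{z'\sim\pi_a}|\Delta(z',z'+h_a)|^2$$
holds pointwise for every such $z$. Exchanging the two arguments of $\Delta$ does not change its modulus. Thus $q_a$ bounds the squared modulus of every defect in digit $a$.

By (6) and (7), $q_a\in V$ and $\int q_a\,d\mu\le80r\eta$. Set $q=N\sum_aq_a$. Then (9) and Cauchy–Schwarz give
$$|\psi_x|\le\sqrt q,\qquad|H_{x,j}|\le\sqrt q\,\Big(\frac1N\sum_{a=1}^N|\psi_{u_a}|^2\Big)^{1/2}.$$
These imply the first two bounds, and also $\|\psi_x\psi_y/\sqrt q\|_\nu\le\sqrt{6\eta}$. The third bound follows from (4), (8) and $1+2\sqrt{10r}\le8\sqrt r$. ∎

*Proof of Theorem 4.* Consider the *test functions*
$$|\psi_x|^2,\qquad\operatorname{Re}H_{x,2r},\qquad\frac{\operatorname{Re}R_{x,y}}{8\sqrt r}\qquad(x,y\in\mathcal G).$$
There are at most $8^N$ of them. By Theorem 6, some finitely supported exact measure gives them the same integrals as $\mu$ does. Starting from this measure, we remove atoms in rounds until at most $m$ remain. We maintain two invariants: the current measure $\nu$ is exact, and $\|\psi_x\|_\nu^2\le6\eta$ for all $x\in\mathcal G$.

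*One round.* Suppose that $\nu$ has $M>m$ atoms $\omega_i$ with weights $w_i$. By exactness, $\sum_iw_iq(\omega_i)\le80N^2r\eta$. Select the $n=\lceil M/2\rceil$ atoms with the smallest values of $w_iq(\omega_i)$. Each of them has $w_iq(\omega_i)\le80N^2r\eta/n$.

For a function $f$, let $a_f=(w_if(\omega_i))_i\in\mathbb R^n$, indexed by the selected atoms. For every test function, Lemma 5 gives
$$\|a_f\|_2^2\le\frac{80N^2r\eta}n\Big\|\frac f{\sqrt q}\Big\|_\nu^2\le\frac{480N^2r\eta^2}n.$$

Apply Theorem 8 with threshold $0$ for the $|\Lambda|+1$ functions in (2), and threshold $6\sqrt N$ for the test functions. Its hypothesis holds because
$$|\Lambda|+1+8^Ne^{-9N/4}\le26Nr^2\le n/16.$$
After replacing $\xi$ by $-\xi$ if necessary, at least $n/4$ coordinates equal $-1$.

Replace each selected weight $w_i$ by $w_i(1+\xi_i)\ge0$. The new measure is exact and has at most $7M/8$ atoms. The integral of each test function changes by at most
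$$6\sqrt N\,\|a_f\|_2\le132N^{3/2}\sqrt{r/n}\;\eta.$$

*All rounds.* Every round starts with more than $m$ atoms and keeps at most a fraction $7/8$ of them. Hence, over any initial sequence of rounds,
$$\sum n^{-1/2}\le\sqrt{\frac2m}\;\frac1{1-\sqrt{7/8}}\le\frac{22}{\sqrt m}.$$
The accumulated change of each test integral is therefore at most $\mathcal E$. The assumption on $m$ gives $\mathcal E\le\eta$. Together with (4), this proves the second invariant by induction. Applying Lemma 4 to the final measure gives both error bounds. ∎

*Proof of Theorem 1.* By Lemma 1, Assumption 1 holds with $\eta=\sqrt r\,\epsilon$. Algorithm 1 returns at most $25Nr^2$ atoms, and Theorem 3 gives (a).

For (b), use Theorem 4 with $m=48000^2N^3r^2$. Then $8\sqrt r\,\mathcal E=\eta/2$ and $\mathcal E\le\epsilon/2$, which gives the first two error bounds. If $L$ is dominated, take $\eta=\epsilon$ instead.

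For (c), take $\eta=\sqrt r\,\epsilon$ and $m=48000^2N^3r^3$, so that $8\sqrt r\,\mathcal E=\epsilon/2$. ∎

### B.5 Lower bound

*Proof of Theorem 2.* Put
$$\theta=F^{-1}(2d)^{-(3p+2)},\qquad\epsilon=2d^{p+1}\theta^{2p+2}.$$
Let $\mathcal S$ be the family of subsets of $\{2,\dots,d\}$ of size $2p+1$, and let $n=|\mathcal S|$. For $z\in\{\pm1\}^d$, write $z^B=\prod_{i\in B}z_i$. Given $\sigma\in\{\pm1\}^{\mathcal S}$, draw $z$ with probability
$$2^{-d}\Big(1+\frac1n\sum_{S\in\mathcal S}\sigma_S\,z_1z^S\Big).$$
This distribution is symmetric, and its density with respect to the uniform distribution lies in $[0,2]$.

Let $\mu_\sigma$ be the law of $\omega=(\pi z_1,2\theta z_2,\dots,2\theta z_d)$, and let $k_\sigma$ be its kernel. Since $\|\omega\|_1\le4$, we have $\ell\le\lceil\log_2(16/\epsilon)\rceil=\mathcal O_p(\log(Fd))$.

*Every $k_\sigma$ has a low rank approximation.* For $x\in D$, let $\alpha_1=\pi x_1$ and $\alpha_l=2\theta x_l$ for $l\ge2$. Then
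$$\phi_x=\sum_{B\subseteq[d]}i^{|B|}z^B\prod_{l\in B}\sin\alpha_l\prod_{l\notin B}\cos\alpha_l.$$
We work in the real Hilbert space of functions in $L^2(\mu_\sigma)$ with $f(-z)=\overline{f(z)}$. Let $P$ be the orthogonal projection onto the span of the $i^{|B|}z^B$ with $|B\setminus\{1\}|\le p$. Its rank is at most $2d^p=r$.

Under the uniform distribution, the omitted terms of the expansion are orthogonal. Their total squared norm is the probability that more than $p$ of $d-1$ independent events occur, where event $l$ has probability $\sin^2\alpha_l\le\theta^2$. By a union bound this is at most $d^{p+1}\theta^{2p+2}$. The density bound gives $\|\phi_x-P\phi_x\|_{\mu_\sigma}^2\le\epsilon$. Hence $L(x,y)=\langle P\phi_x,P\phi_y\rangle_{\mu_\sigma}$ is dominated and has error at most $\epsilon$.

*Some $k_\sigma$ needs many frequencies.* Let $t_S=\frac12\mathbf 1_{S\cup\{1\}}$. This is a difference of two points of $\frac12D$, and
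$$\phi_{t_S}=iz_1\prod_{l\in S}(\cos\theta+iz_l\sin\theta).$$
Orthogonality of the monomials gives $k_\sigma(t_S)=(-1)^{p+1}\sigma_S\sin^{2p+1}(\theta)/n$. Consequently
$$|k_\sigma(t_S)|\ge\Big(\frac\theta{2d}\Big)^{2p+1}=2^pF\epsilon>F\epsilon.$$
Any approximation with error at most $F\epsilon$ on $\frac12D$ must therefore have sign $(-1)^{p+1}\sigma_S$ at $t_S$.

Choose the $\sigma$ that needs the largest number $m$ of cosines. Then sums of $m$ cosines realize all $2^n$ sign vectors on $(t_S)_{S\in\mathcal S}$. Writing $e^{i\omega_{jl}/2}=a_{jl}+ib_{jl}$, the value of such a sum at $t_S$ is
$$\sum_{j=1}^mv_j\operatorname{Re}\prod_{l\in S\cup\{1\}}(a_{jl}+ib_{jl}).$$
This is a polynomial of degree $2p+3$ in $s=m(2d+1)$ real variables.

By Theorem 9, either $s>n$ or $2^{n/s}\le4e(2p+3)\,n/s$. In both cases $n/s$ is bounded in terms of $p$ alone. Since $n\ge\big(\frac{d-1}{2p+1}\big)^{2p+1}$, the number $m$ is at least $d^{2p}$ times a positive constant depending only on $p$. This gives $m\ge c_pr^2$. ∎

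### B.6 Information gain

*Proof of Theorem 5.* For the upper bound, choose $y_1,\dots,y_T\in D$ greedily, each maximizing the current posterior variance $\sigma_{t-1}^2$ under unit noise. Let $k_x$ denote the kernel sections in the RKHS, and put $\Sigma=\sum_tk_{y_t}\otimes k_{y_t}$. Successive Schur complements give
$$\sum_{t=1}^T\log\big(1+\sigma_{t-1}^2(y_t)\big)=\log\det(I+\Sigma)\le2\gamma_T.$$
Posterior variances decrease with $t$, and $u\le\log(1+u)/\log2$ on $[0,1]$. Hence, for all $x\in D$,
$$\langle k_x,(I+\Sigma)^{-1}k_x\rangle=\sigma_T^2(x)\le3\gamma_T/T.$$

At most $r=\lceil3\gamma_T\rceil$ eigenvalues of $\Sigma$ exceed $1$. Let $P$ project onto the corresponding eigenvectors. Then
$$\|k_x-Pk_x\|^2\le2\sigma_T^2(x)\le2r/T.$$
Thus $\langle Pk_x,Pk_y\rangle$ is a dominated approximation with error at most $2r/T$, and Assumption 1 holds with $\eta=2r/T$. Theorem 4 with $m=CN^3r^4$ gives error at most $1/T$ on $D$. Finally, $\gamma_T\ge\frac12\log2$ implies $r\le6\gamma_T$.

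For the lower bound, QFF with $m_T$ nodes have rank at most $r=2m_T$. By Lemma 1, Assumption 1 holds with $\eta=\sqrt r/T$. Take any $T$ points, apply Lemma 2 to the set they form, and project onto the span of the selected kernel sections. This splits their kernel matrix as $\mathbf K=\mathbf K_1+\mathbf K_2$, where both terms are positive semidefinite and
$$\operatorname{rank}\mathbf K_1\le2r,\qquad\|\mathbf K_1\|_2\le T,\qquad\operatorname{tr}\mathbf K_2\le5\sqrt r.$$
By concavity of the log-determinant,
$$\log\det(\mathbf I+\mathbf K)\le\log\det(\mathbf I+\mathbf K_1)+\operatorname{tr}\mathbf K_2\le2r\log(1+T)+5r.$$
Therefore $\gamma_T\le m_T\,(2\log(1+T)+5)$. ∎
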